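# Eco Search without Pumping: A Short Proof of Constant Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-first search for program synthesis lists the programs of a grammar from the cheapest upwards. Matricon, Fijalkow and Lagarde proved that, for integer costs, their algorithm Eco Search does so with constant delay.

Their proof first identifies the numbers stored by the algorithm with the true costs of programs, and then bounds the gaps between these costs by pumping. We ask whether this detour is needed.

We replace it with an invariant that maintains itself. Every new gap is read off a queue, and every new key exceeds the current cost by an old gap, so the initial bound on the width of the queues is never exceeded.

This gives a short, self-contained proof of the full theorem, for the same algorithm, with the smallest possible window. It also shows that changing one word of the algorithm yields constant delay even when only programs from the initial non-terminal are counted.

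## 1 Introduction

Program synthesis looks for a program that meets a specification, often by searching a space described by a grammar (Gulwani et al. 2017). A cost on each rule indicates which programs are promising, and a *best-first* algorithm tries them in order of cost. Its *delay* is the time spent between two successive programs.

Heap Search (Fijalkow et al. 2022) and Bee Search (Ameen and Lelis 2023) rely on growing priority queues, whose operations take logarithmic time. Matricon, Fijalkow and Lagarde (2025), henceforth MFL, combined them into Eco Search. Their main theorem states that with integer costs and bucket queues, the delay of Eco Search is bounded in terms of the grammar and the costs alone.

The difficulty is to show that the keys in each queue stay within a window of bounded width. We ask whether **this window can be bounded without knowing anything about the set of costs of programs**. It can, by a few lines of induction on the execution. Our contributions are as follows:

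- We prove the constant-delay theorem of MFL without pumping and without using the correctness of the algorithm (Theorem 2).
- We determine the exact width of the window: it is the largest width of a queue at initialisation (Lemma 3).
- We reprove that Eco Search is best-first and complete (Theorem 1), so that no result of MFL is assumed.
- We obtain a stronger delay guarantee for a variant of the algorithm (Theorem 3).

**Relation to the original proof.** The only complete proof we know is in the extended version of MFL, whose numbering we use. It has four steps.

| Step in MFL | In our proof of constant delay |
|---|---|
| Lemma 3: four simultaneous invariants match the data structures with the sets of all programs of each cost | Reduced to bookkeeping on the order of calls |
| Lemma 4: gaps between costs are bounded, using recursive non-terminals, minimal contexts and a finite exceptional set | Not needed |
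| Lemma 5: the window is bounded, using both previous lemmas | A direct induction (our Lemma 3) |
| Theorem 2: a four-part induction counts the operations between two programs | A count of the calls on the stack (our Lemma 2) |

We keep two observations of MFL: no non-terminal occurs twice on the call stack, and every popped tuple produces a program. Both are proved again below.

**Paper structure.** Section 2 fixes the setting and Section 3 recalls the algorithm. Section 4 contains the proofs; the main theorem needs only Sections 4.1 and 4.3. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Background

### 2.1 Grammars and pre-generation cost functions

A grammar has a finite set $\Gamma$ of non-terminals, an initial non-terminal $S$, and finitely many rules
$$r : X \to f(X_1,\dots,X_k), \qquad 0\le k\le m,$$
where $m\ge1$ bounds the arities. It is deterministic, meaning that $X$ and $f$ determine $r$. If each $p_i$ is a program from $X_i$, then $p=f(p_1,\dots,p_k)$ is a *program from* $X$. As in MFL, every non-terminal has at least one program, and cycles are allowed.

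Each rule has a cost $w(r)>0$, and the program above has cost $w(p)=w(r)+\sum_i w(p_i)$. We always consider a program together with its non-terminal. Since rule costs are positive, only finitely many programs lie below any given cost.

Let $\mu(X)$ be the least cost of a program from $X$, so that
$$\mu(X)=\min_{r:X\to f(X_1,\dots,X_k)}\Big(w(r)+\sum_i\mu(X_i)\Big). \tag{1}$$
These values are computed before the search, in time polynomial in the size of the grammar (Knuth 1977). The *spread* of the grammar is
$$D=\max_{r:X\to f(X_1,\dots,X_k)}\Big(w(r)+\sum_i\mu(X_i)-\mu(X)\Big), \tag{2}$$
where the maximum is over all rules of the grammar.

### 2.2 Delay

We work in the model of MFL. The machine is a unit-cost RAM, and a program is a node pointing to its arguments, so it is built in time $O(m)$. A program is *generated* when it is built and stored. An algorithm has *constant delay* if the time between two successive generated programs, from any non-terminals, is bounded in terms of the grammar and the costs. As in the theorem of MFL, there is no pruning by observational equivalence.

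## 3 Eco Search

The algorithm of this section is due to MFL.

### 3.1 Data structures

For each non-terminal $X$, the algorithm keeps:

- a list $C_X$ of costs, indexed from $0$, which changes only by appending;
- lists $G_X[0],G_X[1],\dots$ of generated programs;
- a counter $d_X$ of finished calls on $X$;
- a priority queue $Q_X$ of cost tuples.

A *cost tuple* is a pair $(r,n)$, where $r:X\to f(X_1,\dots,X_k)$ is a rule and $n\in\mathbb N^k$. Its *key* is
$$w(r)+\sum_i C_{X_i}[n_i].$$
The key is defined as soon as these entries exist, and never changes afterwards.

For $n\ne0$, the *parent* of $(r,n)$ is obtained by subtracting $1$ from the last non-zero coordinate of $n$. The tuples of $r$ thus form a tree with root $(r,0)$. The *children* of $(r,n)$ all have the form $(r,n+e_i)$, where $e_i$ is a unit vector.

### 3.2 The algorithm

```
Initialisation: for each X,
    C_X ← [μ(X)];   d_X ← 0;   Q_X ← { (r,0) : r is a rule from X }

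Main loop: while Q_S is not empty, call OUTPUT(S)

OUTPUT(X):
1   ℓ ← d_X;   c ← C_X[ℓ];   G_X[ℓ] ← empty list
2   while Q_X is not empty and its least key is c:
3       pop a tuple (r,n) of key c, where r : X → f(X_1,…,X_k)
4       for i = 1,…,k:  if n_i = d_{X_i} then OUTPUT(X_i)
5       for (p_1,…,p_k) in G_{X_1}[n_1] × … × G_{X_k}[n_k]:
            generate f(p_1,…,p_k) and add it to G_X[ℓ]
6       push into Q_X each child of (r,n) whose key is defined
7   d_X ← d_X + 1
8   if Q_X is not empty, append its least key to C_X
```

The programs generated from $S$ are the *output*. We call $c$ the *cost* of the call. Line 8 is what MFL call frugal expansion. MFL pass $\ell$ as an argument; it equals $d_X$ by the test in line 4 and, for the main loop, by Lemma 1 below.

MFL offer two ways to avoid pushing a tuple twice. Line 6 is the deterministic one, and Section 4.3 also covers the other.

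### 3.3 An example by hand

Take the rules $S\to a$, $S\to f(T)$, $T\to b$ and $T\to g(S,S)$, with costs $1,1,2,3$. The initial keys are $1,3$ in $Q_S$ and $2,5$ in $Q_T$, so $D=3$.

1. The first call on $S$ generates $a$, and $C_S$ becomes $[1,3]$.
2. The second makes a call on $T$, which generates $b$ and extends $C_T$ to $[2,5]$. It then generates $f(b)$ and pushes the key $3+(5-2)=6$. Now $C_S=[1,3,6]$.
3. The third makes a call on $T$, which generates $g(a,a)$ and pushes two tuples of key $5+(3-1)=7$. Now $C_T=[2,5,7]$, and $f(g(a,a))$ is output.

The difference $3$ has passed from $C_T$ to $C_S$, and the difference $2$ from $C_S$ to $C_T$. Differences circulate between the lists, but nothing creates a larger one. This is the idea of our proof.

## 4 Analysis of Eco Search

Until Section 4.3, costs may be any positive reals and the queues may be any priority queues.

### 4.1 Invariants

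**Lemma 1 (Call stack).** *A recursive call has a smaller cost than its caller, and the calls on the stack are on distinct non-terminals.*

*Proof.* A call made in line 4 has cost $C_{X_i}[n_i]<w(r)+\sum_j C_{X_j}[n_j]=c$. Suppose that a call on some $X$ starts while an older call on $X$ is on the stack, and take the first such moment. The counter $d_X$ has not changed since the older call started. The two calls therefore have the same cost, a contradiction. ∎

So the calls on $X$ run one after another, and nothing else modifies the data structures of $X$. Number these calls $0,1,2,\dots$ Only call number $\ell$ writes $G_X[\ell]$ and $C_X[\ell+1]$. Two facts can now be read off the code.

**(F1)** *Between calls on $X$, either $Q_X$ is empty and $C_X$ has $d_X$ entries, or the last entry of $C_X$ is $C_X[d_X]$ and equals the least key in $Q_X$.*

This holds initially by (1), and lines 7 and 8 restore it. Calls are made only in the second case: the main loop tests for it, and in line 4 the entry $C_{X_i}[n_i]$ exists because the popped tuple has a key. Hence every call pops at least one tuple, and its cost is the last entry of $C_X$ until line 8.

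**(F2)** *In lines 5 and 6, we have $n_i<d_{X_i}$ for every $i$.*

Indeed $n_i\le d_{X_i}$ because $C_{X_i}[n_i]$ exists, and line 4 deals with equality. Hence $G_{X_i}[n_i]$ is final, and $C_{X_i}[n_i+1]$ either exists already or never will.

**Lemma 2 (Progress).** *An interval of the execution in which no program is generated contains $O(|\Gamma|)$ pops and readings of a least key, $O(m|\Gamma|)$ pushes, and $O(m^2|\Gamma|)$ other steps.*

*Proof.* Every execution of line 5 generates a program, by induction on time. Indeed, by (F2) each factor $G_{X_i}[n_i]$ was filled by a finished call, which executed line 5 by (F1), so no factor is empty. (For $k=0$ the product has one element.) In particular, every call generates a program before it returns.

Hence no call both starts and returns within the interval. Every call that runs during the interval is thus on the stack at its beginning or at its end, and by Lemma 1 there are at most $2|\Gamma|$ such calls. The interval contains no full iteration of the loop of line 2. So each of these calls contributes $O(1)$ pops and readings, $O(m)$ pushes, and $O(m^2)$ other steps, which include writing down the children. ∎

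A *gap* is a difference $C_Y[j+1]-C_Y[j]$ between adjacent entries of one of the lists. Let $c_X$ denote the current last entry of $C_X$.

**Lemma 3 (Window).** *At all times:*

*(a) every gap lies in $[0,D]$;*

*(b) for every $X$, every key in $Q_X$ lies in $[c_X,\,c_X+D]$.*

*Proof.* Initially there are no gaps, and (b) holds by (1) and (2). A pop preserves both statements.

Line 6 pushes a tuple $(r,n+e_i)$ whose key is $c_X+\big(C_{X_i}[n_i+1]-C_{X_i}[n_i]\big)$. This is $c_X$ plus an existing gap, so (a) gives (b).

Line 8 appends the least key $c'$ of $Q_X$ and creates the gap $c'-c_X$, so (b) gives (a). All keys in $Q_X$ lie in $[c',c_X+D]\subseteq[c',c'+D]$, so (b) still holds with the new last entry $c'$. ∎

### 4.2 Correctness

**Theorem 1 (Best-first ordering and completeness; MFL).** *Each program from $S$ is output exactly once, and the costs of the outputs never decrease.*

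*Proof.* **Order.** By induction on time, the members of $G_X[\ell]$ are programs from $X$ of cost $C_X[\ell]$. The list $C_S$ is non-decreasing by Lemma 3(a).

**No repetition.** A tuple other than a root is pushed only when its parent is popped. By induction on depth, each tuple is therefore popped at most once. Now consider $p=f(p_1,\dots,p_k)$ from $X$. By induction on programs, each $p_i$ occurs at most once in all the lists $G_{X_i}[\cdot]$ together. So $p$ determines both the tuple and the element of the product in line 5 that can generate it, and it is generated at most once.

**Completeness.** We claim that *whenever the stack is empty, if a program $p$ from $X$ has not been generated, then $Q_X$ contains a key at most $w(p)$.*

We use induction on $p=f(p_1,\dots,p_k)$, whose top rule we call $r$. If $p_i$ has been generated, choose $n_i$ with $p_i\in G_{X_i}[n_i]$. Otherwise let $n_i=d_{X_i}$. In both cases $C_{X_i}[n_i]$ exists and is at most $w(p_i)$; in the second case this follows from the induction hypothesis and (F1). So $(r,n)$ has a key at most $w(p)$. So do its ancestors, since gaps are non-negative.

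The tuple $(r,n)$ has not been popped. Otherwise (F2) would put every $i$ in the first case, and line 5 would have generated $p$. Let $t$ be the first tuple on the path from $(r,0)$ to $(r,n)$ that has not been popped. If $t$ is the root, it has been in $Q_X$ from the start. If not, its parent was popped. The key of $t$ is defined now, so by (F2) it was already defined when line 6 was run for the parent, and $t$ was pushed. Thus $t\in Q_X$, which proves the claim.

Suppose that some $p$ from $S$ is never output. By the claim, (F1) and Lemma 1, the algorithm never stops and all its calls have cost at most $w(p)$. By Lemma 2 it generates infinitely many programs. They are distinct and cost at most $w(p)$, which is impossible. ∎

### 4.3 Bucketing and constant delay

Assume now that the costs are positive integers. We store $Q_X$ as a *bucket queue* (Dial 1969). This is a circular array of $D+1$ linked lists, where a tuple of key $\kappa$ goes in list $\kappa \bmod (D+1)$.

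**Theorem 2 (Constant delay; MFL, here with an explicit bound).** *For integer costs, Eco Search with bucket queues has delay $O\big(|\Gamma|(m^2+D)\big)$. In particular, for a fixed grammar and fixed costs, it generates its first $t$ programs in time $O(t)$.*

*Proof.* Scan the array from position $c_X \bmod (D+1)$. By Lemma 3(b), the first non-empty list holds exactly the tuples of least key. So popping or reading the least key takes time $O(D+1)$, and pushing takes time $O(1)$. Lemma 2 gives the delay. The initialisation takes time depending only on the grammar and the costs. ∎

**Choice of the window.** By (1) and (2), some initial queue holds two keys at distance exactly $D$, so Lemma 3 is optimal. A larger array also works, with its size in place of $D$ in the delay.

MFL use the width $\max(M,D)$, where $M$ is their pumping constant, and this can be much larger than $D$. For the rules $X_i\to a$ and $X_i\to g(X_{i+1})$, with $i\in\mathbb Z/N\mathbb Z$ and unit costs, every pumping context costs at least $N$. Thus $M\ge N$, whereas $D=1$.

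**The version with a membership test.** The pseudocode of MFL pushes every $(r,n+e_i)$ that has a key and is not already in $Q_X$. Lemmas 1 to 3 use only that the pushed tuples have this form. So Theorem 2 holds for this version too, in expectation if membership is tested by hashing, as in MFL.

For Theorem 1, the children are still pushed, and it remains to see that no tuple is popped twice. Gaps are positive, because line 8 is reached only when no key equals $c$. A pushed key is therefore larger than $c$, and hence larger than every key already popped from $Q_X$.

### 4.4 Using one tuple per call

Theorem 2 counts programs from all non-terminals, and for Eco Search it has to. With the rules $S\to f(X)$ and $X\to a\mid g(X)\mid h(X)$ and unit costs, call number $\ell$ on $S$ generates $2^\ell$ programs from $X$ before its first output. A small change removes this wait.

**Theorem 3 (Constant delay between outputs).** *In the algorithm of Section 3.2, replace* `while` *by* `if` *in line 2. The conclusion of Theorem 1 still holds. For integer costs and bucket queues, the time between two successive programs from $S$ is $O\big(|\Gamma|(m^2+D)\big)$.*

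*Proof.* Sections 4.1 and 4.2 never use that line 2 is repeated, and they allow gaps equal to $0$, so they apply unchanged. Each call now pops exactly one tuple, and by induction generates exactly one program. It takes time $O(m^2+D)$ apart from its recursive calls. It remains to show that one iteration of the main loop makes at most one call on each non-terminal.

Suppose not, and let $Y$ be the first non-terminal to be called a second time in some iteration. Let $d$ be the value of $d_Y$ at the start of the iteration. The caller is the first call on its own non-terminal in this iteration, so its tuple $(r,n)$ was already in the queue at the start. The key of this tuple was defined then, so $n_i\le d$ whenever $X_i=Y$. By Lemma 1 the first call on $Y$ has returned, so now $d_Y>d\ge n_i$. The test in line 4 therefore fails, a contradiction. ∎

Grouping the programs of equal cost is thus not needed for constant delay.

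## 5 Related Works

**Best-first search for program synthesis.** Cost tuples come from Bee Search (Ameen and Lelis 2023), and the use of one queue per non-terminal from Heap Search (Fijalkow et al. 2022). Eco Search, the parent rule, and the statements of correctness and constant delay are due to MFL. They also define $D$ to handle the initial tuples. Their implementation estimates the window from the initial spread and doubles it on overflow; by Lemma 3, a window of width $D$ never overflows in the algorithm analysed here. The count of calls in Theorem 3 adapts their analysis of Heap Search (their Lemma 2).

**Best derivations.** The lazy exploration of tuples of ranks goes back at least to the $k$-best parsing algorithms of Jiménez and Marzal (2000) and Huang and Chiang (2005). Büchse et al. (2010) treat the cyclic case. The algorithm of Theorem 3 is close to these and to Heap Search, so our contribution there is the delay bound. The quantities maximised in (2) are the grammar analogue of the sidetrack costs of Eppstein (1998).

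**Bucket queues and backtracking.** In the shortest path algorithm of Dial (1969), a pushed key is the current minimum plus an edge length, and edge lengths are bounded in advance. In Lemma 3 the role of the edge lengths is played by gaps that the queues themselves produce, so the two bounds are proved together. We have not found this argument in earlier work. Lemma 2 follows the standard analysis of backtracking without dead ends (see Read and Tarjan 1975).

## 6 Conclusions

Eco Search has constant delay for three reasons: its stack has bounded depth, every popped tuple yields a program, and no queue ever becomes wider than the widest initial one. None of them requires knowing which costs the grammar can realise.

Integer costs are used only to implement the queues. With real costs the window is still bounded, but it may contain arbitrarily many distinct keys, and our argument does not give constant delay. We have also not evaluated the variant of Theorem 3 in practice.

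## References

- S. Ameen and L. H. S. Lelis. 2023. Program synthesis with best-first bottom-up search. *Journal of Artificial Intelligence Research* 77, 1275–1310.
- M. Büchse, D. Geisler, T. Stüber and H. Vogler. 2010. n-Best parsing revisited. *Workshop on Applications of Tree Automata in Natural Language Processing*, 46–54.
- R. B. Dial. 1969. Algorithm 360: Shortest-path forest with topological ordering. *Communications of the ACM* 12(11), 632–633.
- D. Eppstein. 1998. Finding the k shortest paths. *SIAM Journal on Computing* 28(2), 652–673.
- N. Fijalkow, G. Lagarde, T. Matricon, K. Ellis, P. Ohlmann and A. Potta. 2022. Scaling neural program synthesis with distribution-based search. *AAAI*. arXiv:2110.12485.
- S. Gulwani, O. Polozov and R. Singh. 2017. Program synthesis. *Foundations and Trends in Programming Languages* 4(1–2), 1–119.
- L. Huang and D. Chiang. 2005. Better k-best parsing. *International Workshop on Parsing Technologies*.
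- V. M. Jiménez and A. Marzal. 2000. Computation of the N best parse trees for weighted and stochastic context-free grammars. *Advances in Pattern Recognition (SSPR/SPR)*.
- D. E. Knuth. 1977. A generalization of Dijkstra's algorithm. *Information Processing Letters* 6(1), 1–5.
- T. Matricon, N. Fijalkow and G. Lagarde. 2025. Eco Search: A no-delay best-first search algorithm for program synthesis. *AAAI*. Extended version: Eco Search: A constant-delay best-first search algorithm for program synthesis, arXiv:2412.17330.
- R. C. Read and R. E. Tarjan. 1975. Bounds on backtrack algorithms for listing cycles, paths, and spanning trees. *Networks* 5(3), 237–252.
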